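# Optimal Monte Carlo for repeatedly nested expectations with simulated smooth links

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeatedly nested expectation alternates conditional expectations with nonlinear link functions. For every fixed number $D$ of nestings, Syed and Wang gave an unbiased estimator that reaches error $\varepsilon$ at cost $O(\varepsilon^{-2})$. They assume moment bounds, links with bounded second derivatives, and exact evaluation of the links. We determine how far the last assumption can be relaxed.

Suppose each link is the mean of a black-box simulation whose seeds can be reused but not inspected. Suppose also that two runs with the same seed, at arguments $\delta$ apart, have a difference with standard deviation at most $\rho(\delta)$, where $\rho^2$ is concave. For fixed $D\ge1$ and a large enough moment bound, an estimator that is unbiased with finite variance and finite expected cost throughout this class exists if and only if
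$$\int_0^{1/e}\frac{\rho(\delta)}{\delta\log(1/\delta)}\,d\delta<\infty .$$
When the integral diverges, we find the minimax error over all adaptive algorithms, including its leading constant. In particular, if all runs are independent, with variance at most $\sigma_d^2>0$ at depth $d$, the optimal cost is
$$(4+o(1))\Big(\sum_{d<D}\Lambda_d\sigma_d\Big)^2\,\varepsilon^{-2}\big(\log_2\log(1/\varepsilon)\big)^2,$$
where $\Lambda_d$ bounds the sensitivity of the target to depth $d$. Bounding any finite number of further derivatives does not change this order.

## 1. Introduction

Monte Carlo methods estimate an expectation to root-mean-square error (rMSE) $\varepsilon$ with $O(\varepsilon^{-2})$ samples. Whether this rate survives when expectations are placed inside nonlinear functions depends on the functions and on how we can access them.

Let $(y^{(0)},\dots,y^{(D)})$ be a stochastic process, and write $y^{(0:d)}$ for its trajectory up to time $d$. The repeatedly nested expectation (RNE) of Rainforth et al. (2018) is the number $\gamma_0$ defined by
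$$
\begin{aligned}
\gamma_D(y^{(0:D-1)})&=\mathbf E\big[g_D(y^{(0:D)})\mid y^{(0:D-1)}\big],\\
\gamma_d(y^{(0:d-1)})&=\mathbf E\big[g_d\big(y^{(0:d)},\gamma_{d+1}(y^{(0:d)})\big)\mid y^{(0:d-1)}\big],\qquad 0\le d<D .
\end{aligned}
$$
We call $g_0,\dots,g_{D-1}$ the *links*. When they have bounded second derivatives in their last argument and suitable moments exist, the READ estimator of Syed and Wang (2023) is unbiased and has finite variance and finite expected cost. It therefore attains the rate $O(\varepsilon^{-2})$ at every fixed depth.

Their motivation is that an integrand often cannot be evaluated exactly. The same can be true of a link. The inner expectation $z$ may be the input of a further simulation $G_d$, driven by a seed $\omega$, so that along a trajectory $v$
$$g_d(v,z)=\mathbf E_\omega[G_d(v,z,\omega)].\tag{1}$$
This happens in the following situations, among others.

- In a nested probabilistic program, an estimated expectation can be a parameter of a later random draw (Rainforth, 2018).
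- In a risk model, a conditional value can determine the probability of a simulated default. The output is then discontinuous in $z$, although its mean is smooth.
- An external simulator or a physical experiment may offer no control over its randomness, so that all evaluations have independent errors.

READ relies on the cancellation in a second difference of the link. If $G_d$ is smooth in $z$ for every seed, one can append the seed to the trajectory and keep this cancellation. If only its mean is smooth, that argument fails. We ask what the best possible algorithm can then achieve.

Throughout, $D$ is fixed, the smoothness and moment assumptions of Section 1.3 hold, and seeds can be reused but not inspected. The benefit of reusing a seed at depth $d$ is described by a modulus $\rho_d$, and the sensitivity of $\gamma_0$ to that depth by a constant $\Lambda_d$. The answer depends on
$$H(n)=\sum_{d=0}^{D-1}\Lambda_d\int_{1/n}^{1/e}\frac{\rho_d(\delta)}{\delta\log(1/\delta)}\,d\delta .\tag{2}$$

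First, if $H(\infty)<\infty$, we construct an unbiased estimator with finite variance and finite expected cost. This covers exact evaluation, discontinuous outputs, and couplings as weak as $\rho_d(\delta)=(\log\log(1/\delta))^{-1.01}$.

Second, the condition cannot be improved. If $H(\infty)=\infty$, no estimator has these three properties throughout the class, and the minimax rMSE with $n$ calls is
$$\Big(\frac{\sqrt2}{\log 2}+o(1)\Big)\frac{H(n)}{\sqrt n}.$$
The lower bound allows adaptive sampling, randomization and random stopping. Up to a constant factor, it holds for links of any fixed finite smoothness.

Third, independent noise of any positive variance multiplies the optimal cost by a factor of order $(\log\log(1/\varepsilon))^2$. The exponent $2$ is the same for every $D\ge1$, because the contributions of the different depths add.

The remainder of this section covers related work, notation and assumptions. Section 2 presents the algorithm and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The two main proofs are in the Appendix.

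### 1.1 Related work

Our algorithm builds on multilevel Monte Carlo (Giles, 2008), its randomized form (McLeish, 2011; Rhee and Glynn, 2015), and antithetic differences for functions of means (Bujok et al., 2015; Blanchet and Glynn, 2015). The backward induction that doubles the moment order at each depth is due to Syed and Wang (2023). Non-geometric level hierarchies were studied by Haji-Ali et al. (2016), and schedules with $\log\log n$ stages are familiar from batched bandits (Perchet et al., 2016).

For general $D$, Sun et al. (2026) derandomize the level schedule of READ and give a quantum algorithm. Şen et al. (2026) obtain cost $O(\varepsilon^{-2})$ for smooth links and $O(\varepsilon^{-2}\log^{2D}(1/\varepsilon))$ for Lipschitz links. Both papers evaluate the links exactly.

The closest lower bounds we know are those of Nguyen (2027), which build on Lee and Valiant (2021) and on preprints of Dewasurendra discussed there. They concern one nesting and known convex functions of unbounded curvature. Iterated logarithms appear in that work too, as does the idea that different scales need different ranges of replication counts. Our links have bounded curvature, so exact evaluation would give $O(\varepsilon^{-2})$. The loss studied here comes from the evaluation noise.

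Common random numbers are a classical tool in simulation (Glasserman and Yao, 1992), and their availability is known to affect the rates of derivative-free optimization (Duchi et al., 2015). Nested smooth perturbations with hidden centers are also used for lower bounds in that field; see Loginov et al. (2026). Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). We apply it to the posterior, in a direction chosen after the algorithm has stopped.

### 1.2 Notations

We write $\pi$ for the law of the process and put $p_d=2^{d+1}$. Unless stated otherwise, $\|\cdot\|_p$ is the $L^p$ norm under $\pi$ and all simulation randomness. Primes denote derivatives in the last argument, and $\log$ is the natural logarithm. Only measurability in the trajectory is assumed, so any Euclidean state space can be encoded in $\mathbf R$, and we take the states to be real.

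The sensitivity of the target to depth $d$ is
$$W_d=\prod_{i<d}g_i'\big(y^{(0:i)},\gamma_{i+1}(y^{(0:i)})\big),\qquad W_0=1 .$$
The constant $C$ may change from line to line. It depends only on the parameters of the class, unless we say otherwise.

### 1.3 Assumptions

An *instance* consists of the transition kernels of the process, the function $g_D$, and the simulations $G_0,\dots,G_{D-1}$. An algorithm learns about the instance through three kinds of calls, each of unit cost.

- It can sample $y^{(d)}$ given any $y^{(0:d-1)}$.
- It can evaluate $g_D$.
- It can evaluate $G_d(v,z,\omega_l)$ for any $v$, $z$ and index $l$. The seeds $\omega_1,\omega_2,\dots$ are i.i.d. and are not revealed.

Algorithms may be adaptive and randomized. All other computation is free.

Fix $D\ge1$ and positive constants $K,B,\Lambda_0=1,\Lambda_1,\dots,\Lambda_{D-1}$. Fix nondecreasing functions $\rho_d:[0,\infty)\to[0,\infty)$ such that $\rho_d(\delta)^2/\delta$ is nonincreasing, as is the case when $\rho_d^2$ is concave. Let $\mathcal P$ be the class of instances that satisfy (1) and the following conditions for all $d<D$ and all $v,z,z'$.

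**(A1) Smoothness.** The function $g_d(v,\cdot)$ is $C^2$, and $|g_d''|\le K$.

**(A2) Moments.** The norms $\|g_D\|_{p_D}$, $\|g_d(y^{(0:d)},0)\|_{p_d}$, $\|g_d'(y^{(0:d)},0)\|_{p_{d+1}}$ and $\|G_d(v,z,\cdot)-g_d(v,z)\|_{p_d}$ are at most $B$.

**(A3) Coupling.** $\operatorname{Var}_\omega\big(G_d(v,z,\omega)-G_d(v,z',\omega)\big)\le\rho_d(|z-z'|)^2$.

**(A4) Sensitivity.** $\|W_d\|_2\le\Lambda_d$.

Condition (A1) is the LBS condition of Syed and Wang, and the moment order for $g_D$ is also theirs. Conditions at $z=0$ are needed even with exact evaluation, because (A1) does not restrict the affine part of a link. By Lemma A.2, (A4) always holds for some constants, so it only gives them names.

Set $\Lambda_D=\Lambda_{D-1}$. So that the class contains our Gaussian examples, we assume throughout that
$$B\ \ge\ D+\sqrt{p_D}\,\big(1+\max_d\rho_d(1)\big)+\max_d\Lambda_{d+1}/\Lambda_d .\tag{3}$$
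The upper bounds do not use (3).

For an integer $s\ge2$, let $\mathcal P_s\subset\mathcal P$ consist of the instances whose links are $C^s$ in $z$, with derivatives of orders $2,\dots,s$ bounded by $K$. Thus $\mathcal P_2=\mathcal P$. The minimax error is
$$\operatorname{err}_n(\mathcal P_s)=\inf_R\ \sup_{\mathcal P_s}\ \|R-\gamma_0\|_2 ,$$
where $R$ ranges over the outputs of algorithms with expected cost at most $n$ on every instance in $\mathcal P_s$.

## 2. Algorithm, lower bound, and theoretical results

### 2.1 Preliminary analysis

We begin with an informal account for $D=1$ and independent noise of variance $\sigma^2$. The proofs do not rely on it.

Suppose we increase the number of inner samples from $k$ to $k'$. The antithetic correction compares the link at the pooled mean with its average over the means of blocks of size $k$. This correction has size $O(1/k)$. Measuring it with $m$ pairs of noisy evaluations adds variance $2\sigma^2/m$ and costs $2m$. If
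$$k'\ll m\ll k^2,$$
the evaluations dominate both the variance and the cost, and the product of the two is about $4\sigma^2$.

This product is the same whether we double $k$ or nearly square it. Squaring reaches the required accuracy in $J\approx\log_2\log n$ levels. Dividing the budget equally among them gives rMSE $2\sigma J/\sqrt n$.

For the converse, add to the link a bump of width $w$ around the unknown inner mean. Smoothness permits a height of order $w^2$, and we let this height vary randomly between scenarios. Locating the bump in one scenario takes about $w^{-2}$ calls. After about $w^{-4}$ calls its height there is known, and further calls say little about the average height. A scenario is therefore used efficiently for this bump only if it receives between $w^{-2}$ and $w^{-4}$ calls. There are about $\log_2\log n$ disjoint ranges of this form, and each needs its own share of the budget.

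### 2.2 Recursive algorithm for general $D$

For $j\ge0$, set
$$k_j=2^{\,2^j+2j^2-1},\qquad m_j=2^{j^2}k_j ,$$
so that $k_0=m_0=1$. For $j\ge1$, set
$$b_j=\frac{k_j}{k_{j-1}},\qquad \delta_j=k_{j-1}^{-1/4},\qquad m_{d,j}=b_j\left\lceil\frac{m_j\big(\Lambda_d\rho_d(\delta_j)+2^{-j}\big)}{b_j}\right\rceil .$$
The two requirements of Section 2.1 now take the form
$$\frac{b_jm_{j-1}}{m_j}=2^{1-2j},\qquad \frac{m_j}{k_{j-1}^2}=2^{-j^2+8j-3}\le C4^{-j}.\tag{4}$$

At a trajectory $v=y^{(0:d-1)}$, we build approximations $Z_{d,j}(v)$ of $\gamma_d(v)$ from corrections $X_{d,j}(v)$ by
$$Z_{d,0}=X_{d,0},\qquad Z_{d,j}=\frac1{b_j}\sum_{i=1}^{b_j}Z_{d,j-1}^{(i)}+X_{d,j}.\tag{5}$$
The terms on the right are generated independently given $v$. The corrections come from the following procedure.

> **Algorithm 1: the correction $X_{d,j}(v)$**
>
> **Input:** a depth $d$, a level $j$, and a trajectory $v=y^{(0:d-1)}$.
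>
> 1. If $d=D$ and $j\ge1$, return $0$.
> 2. Sample $y^{(d)}$ given $v$, and put $v'=(v,y^{(d)})$. If $d=D$, return $g_D(v')$.
> 3. If $j=0$, return $G_d(v',Z_{d+1,0}(v'),\omega)$ with a new seed $\omega$.
> 4. Generate $Z=Z_{d+1,j}(v')$ by (5). Keep the copies $Z^{(1)},\dots,Z^{(b_j)}$ of $Z_{d+1,j-1}(v')$ used to form it.
> 5. Let $i_l$ cycle through $1,\dots,b_j$. Using new seeds, return
> $$\frac1{m_{d,j}}\sum_{l=1}^{m_{d,j}}\Big[G_d(v',Z,\omega_l)-G_d(v',Z^{(i_l)},\omega_l)\Big].$$

A level-$j$ correction contains exactly one level-$j$ correction at the next depth. By (4), all its other recursive calls have negligible cost. This is why the penalties at different depths add.

### 2.3 Theoretical guarantees

#### 2.3.1 The upper bound

**Theorem 2.1.** *The following statements hold uniformly over $\mathcal P$.*

1. *Suppose $H(\infty)<\infty$. Draw $N$ with $\mathbf P(N=j)=q_j\propto1/m_j$. Then $X_{0,N}/q_N$ is unbiased for $\gamma_0$, and its variance and expected cost are at most $C$.*
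2. *Whether or not $H(\infty)$ is finite, for all large $n$ there is an estimator with deterministic cost at most $n$ and rMSE at most*
$$\frac1{\sqrt n}\Big(\frac{\sqrt2}{\log2}\,H(n)+C\Big).$$

The proof is in Appendix B. With exact evaluation we can take $\rho_d\equiv0$, and the first statement recovers the three guarantees of READ.

#### 2.3.2 The lower bound

**Theorem 2.2.** *Suppose (3) holds and $H(\infty)=\infty$. Then for every integer $s\ge2$,*
$$\liminf_{n\to\infty}\frac{\sqrt n\,\operatorname{err}_n(\mathcal P_s)}{H(n)}\ \ge\ \frac{\sqrt2}{\log s}.$$
*Together with Theorem 2.1, this gives*
$$\operatorname{err}_n(\mathcal P)=\Big(\frac{\sqrt2}{\log2}+o(1)\Big)\frac{H(n)}{\sqrt n}.$$

The proof is in Appendix C. Its instances have Gaussian noise and links that are Lipschitz and infinitely differentiable, so heavy tails play no part. The leading constant depends on neither $K$ nor $B$.

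The theorem also excludes unbiased estimators whose variance and cost are finite on each instance but unbounded over the class.

**Corollary 2.3.** *Under (3), for every integer $s\ge2$ the following are equivalent.*

1. $H(\infty)<\infty$.
2. *Some algorithm is unbiased, with finite variance and finite expected cost, on every instance in $\mathcal P_s$.*
3. $\operatorname{err}_n(\mathcal P_s)=O(n^{-1/2})$.

*Proof.* Theorem 2.1 shows that 1 implies 2, and Theorem 2.2 shows that 3 implies 1. We prove that 2 implies 3 by the gliding-hump argument used for the uniform boundedness principle.

Given instances $P_1,P_2,\dots$ in $\mathcal P_s$, form their mixture. Its initial state carries a label $k$, drawn with probability $2^{-k}$. Given the label it behaves as $P_k$, with independent seed components for different labels. The mixture lies in $\mathcal P_s$ and has value $\sum_k2^{-k}\gamma_0(P_k)$.

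Run the algorithm of statement 2 on the mixture, with output $R$ and cost $T$, and put $F(P_1,P_2,\dots)=\mathbf E[R^2+T]<\infty$. Let $F_m$ be the same expectation restricted to runs that draw or query only labels at most $m$. Then $F_m$ depends only on $P_1,\dots,P_m$. Since runs are finite, $F_m\uparrow F$.

There is a finite list $P_1,\dots,P_m$ such that $F$ is bounded over all its continuations. Otherwise we could extend a list repeatedly so that $F_{m_r}\ge r$ at step $r$, and the resulting infinite sequence would have $F=\infty$.

Fix such a list. Given an unknown $P\in\mathcal P_s$, run the algorithm on the mixture of $P_1,\dots,P_m,P,P,\dots$. Each call can be simulated with at most one call to $P$. The estimator
$$2^m\Big(R-\sum_{k\le m}2^{-k}\gamma_0(P_k)\Big)$$
is unbiased for $\gamma_0(P)$, with variance and expected cost bounded uniformly in $P$. Averaging independent copies gives statement 3. ∎

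#### 2.3.3 Independent evaluations

**Corollary 2.4.** *Suppose every evaluation must use a new seed. Replace (A3) by $\operatorname{Var}_\omega G_d(v,z,\omega)\le\sigma_d^2$, where some $\sigma_d$ is positive, and assume (3) with $\rho_d\equiv\sqrt2\sigma_d$. Then the least worst-case expected cost of achieving rMSE $\varepsilon$ is*
$$(4+o(1))\Big(\sum_{d<D}\Lambda_d\sigma_d\Big)^2\varepsilon^{-2}\big(\log_2\log(1/\varepsilon)\big)^2\qquad\text{as }\varepsilon\to0 .$$
*No algorithm is unbiased with finite variance and finite expected cost on every instance of this class.*

*Proof.* Take $\rho_d\equiv\sqrt2\sigma_d$, so that $H(n)=\sqrt2\sum_d\Lambda_d\sigma_d\log\log n$. The proof of Theorem 2.1 uses (A3) only to bound the variance of each bracket in step 5. With two new seeds this variance is at most $2\sigma_d^2=\rho_d^2$, so that proof applies.

The instances in Appendix C have noise variance at most $\rho_d(1)^2/2=\sigma_d^2$, and forbidding the reuse of seeds only restricts the algorithm. Hence the minimax error is
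$$(2+o(1))\Big(\sum_d\Lambda_d\sigma_d\Big)\frac{\log_2\log n}{\sqrt n}.$$
Inverting this relation gives the cost. The class is closed under mixtures, so the last claim follows as in Corollary 2.3. ∎

## 3. Examples

### 3.1 Binary responses

Suppose each link takes values in $[0,1]$, is $L$-Lipschitz in $z$, and is simulated as $G_d(v,z,\omega)=\mathbf 1\{\omega\le g_d(v,z)\}$ with $\omega$ uniform. For a fixed seed this function is in general discontinuous, so it meets neither the smoothness nor the Lipschitz condition of Syed and Wang. Condition (A3) holds with $\rho_d(\delta)=\sqrt{L\delta}$. Under (A1) and (A2), Theorem 2.1 gives an unbiased estimator of cost $O(\varepsilon^{-2})$ at every fixed depth.

### 3.2 Couplings near the threshold

Let $\rho_d(\delta)=(\log\log(1/\delta))^{-b}$ for small $\delta$, extended by a constant. Substituting $u=\log\log(1/\delta)$ in (2) gives the following orders on every $\mathcal P_s$.

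| Exponent | Optimal cost for rMSE $\varepsilon$ | Unbiased estimator with finite variance and cost |
|---|---|---|
| $b>1$ | $\varepsilon^{-2}$ | exists |
| $b=1$ | $\varepsilon^{-2}(\log\log\log(1/\varepsilon))^2$ | does not exist |
| $0\le b<1$ | $\varepsilon^{-2}(\log\log(1/\varepsilon))^{2-2b}$ | does not exist |

In the first row, optimality is the usual lower bound for estimating a Gaussian mean.

## 4. Further discussions

The guarantees of READ need very little of the exact-evaluation assumption, but they do need some coupling between evaluations. Without any coupling, unbiased estimation with finite variance and cost becomes impossible, although the cost of biased estimation grows only slightly.

Our results are asymptotic in $\varepsilon$ for fixed $D$. Since $H(n)$ grows very slowly, the additive constant in Theorem 2.1 can dominate at realistic budgets. The schedule was chosen for the proof, and we make no claim about its numerical performance. The lower bound concerns black-box access and does not apply to an algorithm that can analyze the code of $G_d$.

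For $s>2$ we have determined the order of the minimax error, but have only placed its leading constant between $\sqrt2/\log s$ and $\sqrt2/\log2$. We leave open whether higher-order bias corrections attain the smaller value.

## References

Blanchet, J. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Bujok, K., Hambly, B. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability* 17.

Duchi, J., Jordan, M., Wainwright, M. and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory* 61.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

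Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glasserman, P. and Yao, D. D. (1992). Some guidelines and guarantees for common random numbers. *Management Science* 38.

Gut, A. (2005). *Probability: A Graduate Course*. Springer.

Haji-Ali, A.-L., Nobile, F., von Schwerin, E. and Tempone, R. (2016). Optimization of mesh hierarchies in multilevel Monte Carlo samplers. *Numerische Mathematik* 132.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17.

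Nguyen, S. P. (2027). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.

Rainforth, T. (2018). Nesting probabilistic programs. *UAI*.

Rainforth, T., Cornish, R., Yang, H., Warrington, A. and Wood, F. (2018). On nesting Monte Carlo estimators. *ICML*.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Şen, B., Hu, Y. and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Sun, Y., Wang, G. and Blanchet, J. (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*. arXiv:2301.04095.

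## Appendix A. Auxiliary results

The first lemma is the Marcinkiewicz–Zygmund inequality (Gut, 2005), applied conditionally and followed by Minkowski's inequality.

**Lemma A.1.** *Let $p\ge2$. If $Y_1,\dots,Y_m$ are independent and centered conditionally on some $\sigma$-field, then $\|\sum_lY_l\|_p\le C_p(\sum_l\|Y_l\|_p^2)^{1/2}$.*

**Lemma A.2.** *Under (A1) and (A2), $\|\gamma_d\|_{p_d}\le C$ for $d\le D$. For $d<D$, we have $\|g_d'(y^{(0:d)},\gamma_{d+1})\|_{p_{d+1}}\le C$, and $\|W_dY\|_2\le C\|Y\|_{p_d}$ for every random variable $Y$.*

*Proof.* Since $p_{d+1}=2p_d$, Taylor's theorem and Hölder's inequality give
$$\|g_d(y^{(0:d)},Y)\|_{p_d}\le B+B\|Y\|_{p_{d+1}}+\tfrac K2\|Y\|_{p_{d+1}}^2 .\tag{6}$$
The first claim follows by backward induction. The second follows from $|g_d'(v,z)|\le|g_d'(v,0)|+K|z|$. The third is Hölder's inequality, because $\sum_{i<d}1/p_{i+1}+1/p_d=1/2$. ∎

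**Lemma A.3.** *Let $\beta>1$, and let $x_j\in(0,1]$ satisfy $\log\log(1/x_j)=j\log\beta+O(1)$ as $j\to\infty$. If $J=\log\log n/\log\beta+O(1)$, then*
$$\sum_{j=1}^J\sum_{d<D}\Lambda_d\rho_d(x_j)=\frac{H(n)}{\log\beta}+O(1).$$

*Proof.* We have $H(n)=\int_0^{\log\log n}\sum_d\Lambda_d\rho_d(\exp(-e^u))\,du$. The integrand is bounded, nonnegative and nonincreasing on $\mathbf R$. Its Riemann sums of mesh $\log\beta$ therefore differ from the integral by $O(1)$. By monotonicity, bounded shifts of the sample points change these sums by $O(1)$. ∎

## Appendix B. Proof of Theorem 2.1

We run $X_{d,j}$ and $Z_{d,j}$ at a trajectory $y^{(0:d-1)}$ drawn from $\pi$, and put $\mu_{d,j}=\mathbf E[Z_{d,j}\mid y^{(0:d-1)}]$. By (5), $\mu_{d,j}$ is the sum of the conditional means of $X_{d,0},\dots,X_{d,j}$. For $d<D$ this sum telescopes to
$$\mu_{d,j}=\mathbf E\big[g_d(y^{(0:d)},Z_{d+1,j})\mid y^{(0:d-1)}\big].\tag{7}$$

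### B.1 Moments and bias

We prove by backward induction on $d$ that, for all $j\ge0$,
$$\|X_{d,j}\|_{p_d}\le C2^{-j}k_j^{-1/2},\qquad\|\mu_{d,j}-\gamma_d\|_{p_d}\le\frac C{k_j},\qquad\|Z_{d,j}-\gamma_d\|_{p_d}\le Ck_j^{-1/2}.\tag{8}$$

At each depth, the first two bounds imply the third. Indeed, unrolling (5) writes $Z_{d,j}$ as a sum over $i\le j$ of averages of $k_j/k_i$ conditionally independent copies of $X_{d,i}$. Lemma A.1 then gives
$$\|Z_{d,j}-\mu_{d,j}\|_{p_d}\le C\sum_{i\le j}(k_i/k_j)^{1/2}\,2^{-i}k_i^{-1/2}\le Ck_j^{-1/2}.$$

**Case 1: $d=D$.** Here $X_{D,0}=g_D$, the other corrections vanish, and $\mu_{D,j}=\gamma_D$. So (8) holds.

**Case 2: $d<D$.** Assume (8) at depth $d+1$, and abbreviate $g_d'(y^{(0:d)},\gamma_{d+1})$ to $g_d'$. Expand (7) around $\gamma_{d+1}$ and condition the linear term on $y^{(0:d)}$. With Lemma A.2, this gives
$$\|\mu_{d,j}-\gamma_d\|_{p_d}\le\|g_d'\|_{p_{d+1}}\|\mu_{d+1,j}-\gamma_{d+1}\|_{p_{d+1}}+\tfrac K2\|Z_{d+1,j}-\gamma_{d+1}\|_{p_{d+1}}^2\le\frac C{k_j}.$$

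The bound on $X_{d,0}$ follows from (6) and (A2). For $j\ge1$, let $\zeta_{d,j}$ be the output of step 5 minus its mean over the seeds of that step. Every $Z^{(i)}$ is used equally often, so that mean is
$$g_d(v',Z)-\frac1{b_j}\sum_ig_d(v',Z^{(i)}).$$
By (5), $Z-b_j^{-1}\sum_iZ^{(i)}=X_{d+1,j}$. Expanding around $\gamma_{d+1}$ therefore yields
$$X_{d,j}=\zeta_{d,j}+g_d'X_{d+1,j}+r_{d,j},\tag{9}$$
where
$$|r_{d,j}|\le\frac K2\Big[(Z-\gamma_{d+1})^2+\frac1{b_j}\sum_i(Z^{(i)}-\gamma_{d+1})^2\Big].$$
The induction hypothesis and (4) imply
$$\|r_{d,j}\|_{p_d}\le C/k_{j-1}\le C2^{-j}m_j^{-1/2}.\tag{10}$$
Lemma A.1, (A2) and $m_{d,j}\ge2^{j^2-j}k_j$ give $\|\zeta_{d,j}\|_{p_d}\le C2^{-j}k_j^{-1/2}$. Hölder's inequality gives the same bound for the middle term of (9). This proves (8).

### B.2 Variance of one level

Put $a_0=0$ and $a_j=\sum_d\Lambda_d\rho_d(\delta_j)$ for $j\ge1$. These numbers are bounded. For $j\ge1$, iterate (9) along the single trajectory sampled by the nested level-$j$ corrections. Since $X_{D,j}=0$,
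$$X_{0,j}=\sum_{d<D}W_d\zeta_{d,j}+\sum_{d<D}W_dr_{d,j}.$$
By (10) and Lemma A.2, the second sum has $L^2$ norm at most $C2^{-j}m_j^{-1/2}$.

The terms of the first sum are orthogonal. Indeed, $\zeta_{d,j}$ is centered given everything generated before its own step 5, which includes the trajectory and all deeper terms.

The assumptions on $\rho_d$ imply $\rho_d(x)^2\le\rho_d(\delta_j)^2(1+x/\delta_j)$ for all $x\ge0$. Hence (A3) gives
$$\mathbf E[W_d^2\zeta_{d,j}^2]\le\frac{\rho_d(\delta_j)^2}{m_{d,j}}\,\mathbf E\Big[W_d^2\Big(1+\frac{|Z-Z^{(1)}|}{\delta_j}\Big)\Big].$$
By Cauchy–Schwarz, Lemma A.2 and (8), we have $\mathbf E[W_d^2|Z-Z^{(1)}|]\le Ck_{j-1}^{-1/2}=C\delta_j^2$. Using (A4) and the definition of $m_{d,j}$,
$$\mathbf E[W_d^2\zeta_{d,j}^2]\le(1+C\delta_j)\frac{\Lambda_d\rho_d(\delta_j)}{m_j}.$$
As $\delta_j\le C2^{-j}$, we conclude that
$$\mathbf E[X_{0,j}^2]\le\frac{a_j+C2^{-j}}{m_j}.\tag{11}$$
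By (8), this also holds for $j=0$.

### B.3 Cost of one level

All costs are deterministic. Level zero costs at most $C$, and $X_{D,j}$ is free for $j\ge1$. For $d<D$ and $j\ge1$,
$$\operatorname{cost}(X_{d,j})=1+b_j\operatorname{cost}(Z_{d+1,j-1})+\operatorname{cost}(X_{d+1,j})+2m_{d,j}.$$
If $\operatorname{cost}(X_{d+1,i})\le Cm_i$ for all $i$, then $\operatorname{cost}(Z_{d+1,j})\le Ck_j\sum_{i\le j}2^{i^2}\le Cm_j$. By (4), the first two terms of the recursion and the rounding in $m_{d,j}$ then total $O(4^{-j}m_j)$. Backward induction gives $\operatorname{cost}(X_{d,j})\le Cm_j$ at every depth, and summing the recursion over $d$ gives
$$\operatorname{cost}(X_{0,j})\le2m_j(a_j+C2^{-j}).\tag{12}$$

### B.4 The two estimators

Write $\bar a_j=a_j+C2^{-j}$, with one constant large enough for both (11) and (12).

If $H(\infty)<\infty$, then $\sum_j\bar a_j<\infty$ by Lemma A.3. Write $q_j=c/m_j$. The estimator $X_{0,N}/q_N$ has second moment at most $c^{-1}\sum_j\bar a_j$ and expected cost at most $2c\sum_j\bar a_j$. In particular it is integrable, and by (8) its mean is $\sum_j\mathbf EX_{0,j}=\lim_j\mu_{0,j}=\gamma_0$. This proves the first statement.

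For the second, let $J$ be the largest integer with $2^Jm_J\le n$. Then $J=\log_2\log n+O(1)$, and Lemma A.3 gives
$$A:=\sum_{j\le J}\bar a_j=\frac{H(n)}{\log2}+O(1).$$
For each $j\le J$, average $\lceil\nu/m_j\rceil$ independent copies of $X_{0,j}$, and add these averages. The cost is at most $2\nu A+C_1m_J$ for a constant $C_1$. It is at most $n$ if we take $\nu=(1-C_12^{-J})n/(2A)$, which is positive for large $n$.

The variance is at most $A/\nu=2A^2(1+O(2^{-J}))/n$. By (8), (4) and the maximality of $J$, the bias is at most
$$C/k_J\le C2^{-J}m_{J+1}^{-1/2}\le Cn^{-1/2}.$$
Since $A=O(J)$, the rMSE is at most $(\sqrt2A+C)/\sqrt n$. ∎

## Appendix C. Proof of Theorem 2.2

We construct a prior on $\mathcal P_s$ with a scalar parameter $\theta$. The target will be approximately $\theta H(n)/\log s$, while $n$ calls will provide information at most about $n/2$ on $\theta$.

### C.1 Construction of the instances

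Fix $\kappa,\eta\in(0,1/2)$, and put $\beta=s+4\kappa$. For a small $w>0$ and $i\ge0$, define widths, heights and call thresholds by
$$w_i=w^{\beta^i},\qquad h_i=w_i^{s+\kappa},\qquad t_i=w_i^{-2s-4\kappa}.$$
They satisfy
$$\frac{w_{i+1}}{w_i}\le w_i^\kappa,\qquad w_{i+1}\sqrt{t_i}=w_i^{2\kappa},\qquad\frac1{h_i^2t_i}=w_i^{2\kappa}.\tag{13}$$
Let $\alpha=\sum_{i\ge0}2^iw_i^\kappa$, which tends to zero with $w$. We assume $\alpha\le\eta$. In this appendix, $C$ may depend on $s,\kappa,\eta$, but not on $w$ or $n$.

Put $\tau=n^{-1/3}$, and let $J$ be the largest index with $h_J\ge\tau$. For fixed $w$, we have $J=\log\log n/\log\beta+O(1)$, and we take $n$ large enough that $J\ge1$. Set
$$\rho_{d,i}=\rho_d(w_{i+2})\quad(1\le i\le J),\qquad\rho_{d,J+1}=0,\qquad\ell_d=(1-\eta)\frac{\Lambda_{d+1}}{\Lambda_d}.$$

**The prior.** A *node* of depth $d<D$ is an element of $\{1,\dots,n\}^{d+1}$. Let $\psi$ be the density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. Both $(\log\psi)'$ and the positive function $\chi=-(\log\psi)''$ have finite moments of all orders under $\psi$. Draw the variables
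$$\theta/\tau,\qquad U_v,\qquad\xi_{v,i}\qquad(v\text{ a node},\ 0\le i\le J)$$
independently from $\psi$. We call them the *parameters*.

**The process.** The states $y^{(0)},\dots,y^{(D-1)}$ are independent and uniform on $\{1,\dots,n\}$. Let $V_v$ be the sum of $U_u$ over the nonempty prefixes $u$ of $v$, including $v$ itself. Given $y^{(0:D-1)}=v$, let $y^{(D)}\sim N(V_v,1)$, and take $g_D=y^{(D)}$.

**The links.** Fix a smooth function $\phi:\mathbf R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For a node $v$ of depth $d$, put
$$c_v=\ell_{d+1}\cdots\ell_{D-1}V_v,\qquad\phi_{v,i}(z)=\phi\Big(\frac{z-c_v}{w_i}\Big),$$
and define
$$g_d(v,z)=\ell_dz+\rho_{d,1}h_0\xi_{v,0}+\sum_{i=1}^J\rho_{d,i}(\theta+h_i\xi_{v,i})\,\phi_{v,i}(z).\tag{14}$$

**The noise.** A seed is a family of independent centered Gaussian processes $O_{v,i}$ with covariance $\exp(-|z-z'|/w_{i+1})$. These are stationary Ornstein–Uhlenbeck processes. Set
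$$G_d(v,z,\omega)=g_d(v,z)+\sum_{i=1}^J\sqrt{\tfrac{1-\eta}2\big(\rho_{d,i}^2-\rho_{d,i+1}^2\big)}\;O_{v,i}(z).\tag{15}$$
On trajectories that are not nodes, use the exact link $\ell_dz$ and any fixed transition kernel.

**Lemma C.1.** *If $w$ is small enough, independently of $n$, then every instance above belongs to $\mathcal P_s$. Define $S_D=0$ and $S_d=\sum_{i=1}^J\rho_{d,i}+\ell_dS_{d+1}$. Under the prior,*
$$\|\gamma_0-\theta S_0\|_2\le Cn^{-1/2}.$$

*Proof.* We have $|\theta+h_i\xi_{v,i}|\le2h_i$. Hence $g_d(v,z)-\ell_dz$ and its first $s$ derivatives are bounded by $C\sum_ih_iw_i^{-s}\le C\alpha$. For small $w$, this gives the required derivative bounds and $|g_d'|\le\Lambda_{d+1}/\Lambda_d$, which implies (A4). The noise is Gaussian with variance at most $\rho_d(1)^2/2$, and $|V_v|\le D$. Thus (3) gives (A2).

At distance $\delta>0$, the variance in (A3) equals
$$(1-\eta)\sum_{i=1}^J(\rho_{d,i}^2-\rho_{d,i+1}^2)\big(1-e^{-\delta/w_{i+1}}\big).$$
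By telescoping, the summands with $w_{i+2}\le\delta$ total at most $\rho_d(\delta)^2$. Since $\rho_d(x)^2/x$ is nonincreasing, each other summand is at most
$$\rho_d(w_{i+2})^2\frac{\delta}{w_{i+1}}\le\rho_d(\delta)^2\frac{w_{i+2}}{w_{i+1}}.$$
So the variance is at most $(1-\eta)(1+\alpha)\rho_d(\delta)^2\le\rho_d(\delta)^2$, which is (A3).

Give the empty trajectory depth $-1$, and put $c_\varnothing=0$. We show by backward induction that, for $v$ of depth $d-1$,
$$\|\gamma_d(v)-c_v-\theta S_d\|_2\le Cn^{-1/2}.$$
For $d=D$ the left side is zero. Let $d<D$, and let $u$ be a child of $v$. For small $w$,
$$|\theta S_{d+1}|\le CJh_J\le C\alpha w_J\le w_J/2 .$$
Every $\phi_{u,i}$ therefore equals $1$ at $c_u+\theta S_{d+1}$. Substituting into (14),
$$g_d(u,c_u+\theta S_{d+1})=c_v+\theta S_d+\Big[\ell_d\cdots\ell_{D-1}U_u+\rho_{d,1}h_0\xi_{u,0}+\sum_{i=1}^J\rho_{d,i}h_i\xi_{u,i}\Big].$$
The brackets for the $n$ children are independent, centered and bounded by $C$. Their average has $L^2$ norm at most $Cn^{-1/2}$. Since $g_d$ is $C$-Lipschitz, the induction hypothesis at the children completes the step. ∎

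### C.2 The information in a set of evaluations

Fix an algorithm with output $R$ and expected cost at most $n$ on $\mathcal P_s$. From now on, expectations include the prior. We may delete calls whose answers are already known: repeated evaluations with identical inputs, evaluations of $g_D$, and evaluations at depths with $\rho_d\equiv0$. At every other depth, $\rho_d$ is positive on $(0,\infty)$.

Suppose that at some stage the algorithm has evaluated the link at node $v$ at points $z_1,\dots,z_k$, with specified seed indices. Let $\Sigma_v$ be the covariance matrix that (15) assigns to these inputs. It is positive definite. For a function $f$, write
$$|f|_v^2=\mathbf f^{\mathsf T}\Sigma_v^{-1}\mathbf f,\qquad\mathbf f=(f(z_1),\dots,f(z_k)).$$

The likelihood of a run is the product of the conditional densities of its successive answers. The algorithm's choices contribute no factor that depends on the parameters. So, even under adaptive sampling, the vector $Y_v$ of answers to the evaluations at $v$ contributes a factor proportional to
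$$\exp\big(-\tfrac12|Y_v-g_d(v,\cdot)|_v^2\big).\tag{16}$$

**Lemma C.2.** *Let $f$ be $L$-Lipschitz with $|f|\le b$, and suppose it is nonzero at $k'$ of the $k$ evaluations. Then for $1\le i\le J$,*
$$|\rho_{d,i}f|_v^2\le\frac2{1-\eta}\min(k,2k')\,(b+Lw_{i+1})^2 .$$

*Proof.* The matrix $\Sigma_v$ is block diagonal over seeds, so it suffices to treat one seed. Order its points as $z_1<\dots<z_k$. For $r\le w_{i+1}$, let $\Gamma_r$ be the matrix with entries $e^{-|z_l-z_{l'}|/r}$. Put $x_l=e^{-(z_l-z_{l-1})/r}$. The Markov property of the Ornstein–Uhlenbeck process gives
$$\mathbf f^{\mathsf T}\Gamma_r^{-1}\mathbf f=f(z_1)^2+\sum_{l=2}^k\frac{\big(f(z_l)-x_lf(z_{l-1})\big)^2}{1-x_l^2}.$$
Since $te^{-t}\le1-e^{-t}$,
$$|f(z_l)-x_lf(z_{l-1})|\le(1-x_l)b+x_lL(z_l-z_{l-1})\le(1-x_l)(b+Lr).$$
So each term is at most $(b+Lw_{i+1})^2$, and at most $\min(k,2k')$ terms are nonzero. Let $M$ be the product of these two bounds. Then $\mathbf f\mathbf f^{\mathsf T}\preceq M\Gamma_r$.

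Apply this with $r=w_{j+1}$ for $i\le j\le J$, multiply by the variances of the corresponding terms in (15), and add. The result is $\frac{1-\eta}2\rho_{d,i}^2\,\mathbf f\mathbf f^{\mathsf T}\preceq M\Sigma_v$, which is the claim. ∎

### C.3 Narrow bumps are rarely found early

A call *concerns* $v$ if its input trajectory has $v$ as a prefix. Let $T_v$ be the total number of such calls, and let $n_v$ be the number of link evaluations at $v$ itself. Then
$$\sum_v\mathbf En_v\le n,\qquad\sum_v\mathbf ET_v\le Dn .\tag{17}$$
Calls that do not concern $v$ do not involve $U_v$ or the $\xi_{v,i}$. The event $\{T_v\ge1\}$ is therefore independent of these parameters.

The algorithm may choose to continue only at favorable nodes. The next inequality limits what it gains. Suppose $F\ge0$ satisfies $\mathbf E[F^q\mathbf 1\{T_v\ge1\}]\le C_q\mathbf P(T_v\ge1)$ for every $q\ge1$. Then for all $t\ge1$ and $i\ge0$,
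$$\mathbf E[F\mathbf 1\{T_v\ge t\}]\le w_i^{-\kappa}\,\mathbf P(T_v\ge t)+Ct_i^{-1}\,\mathbf P(T_v\ge1).\tag{18}$$
This follows from $F\le x+x^{1-q}F^q$, with $x=w_i^{-\kappa}$ and $\kappa(q-1)=2s+4\kappa$.

For $1\le i\le J$, let $Q_{v,i}$ count the integers $t\le t_{i-1}$ for which the $t$-th call concerning $v$ is an evaluation at $v$ with $|z-c_v|\le w_i$.

**Lemma C.3.** $\mathbf EQ_{v,i}\le Cw_{i-1}^\kappa\,\mathbf ET_v$.

*Proof.* Fix a positive integer $t\le t_{i-1}$. Let $\mathcal G$ be generated by all parameters except $U_v$, the algorithm's randomness, and the answers received before the $t$-th call concerning $v$ (all answers, if there is no such call). It determines whether that call occurs and what its input is.

Given $\mathcal G$, the variable $U_v$ has a smooth, compactly supported density $f$, proportional to $\psi$ times the likelihood. Put $\Psi=(\log f)'(U_v)$. Then
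$$\sup f\le\int|f'|=\mathbf E\big[|\Psi|\mid\mathcal G\big].$$
The center $c_v$ is affine in $U_v$ with a fixed positive slope. Consequently,
$$\mathbf P(t\text{ is counted in }Q_{v,i})\le Cw_i\,\mathbf E\big[|\Psi|\mathbf 1\{T_v\ge t\}\big].\tag{19}$$

Differentiating the likelihood gives
$$\Psi=(\log\psi)'(U_v)+\sum_l\lambda_l\epsilon_l ,$$
where the sum is over the Gaussian answers among the first $t-1$ calls concerning $v$. Here $\epsilon_l$ is the answer standardized by its conditional mean and standard deviation, given the past and all parameters. The coefficient $\lambda_l$ is the derivative of that mean in $U_v$, divided by that standard deviation. Thus $\lambda_l$ is predictable and $\epsilon_l$ is conditionally standard normal.

Each sample of $y^{(D)}$ contributes at most $1$ to $\sum_l\lambda_l^2$. By the Cholesky factorization of $\Sigma_u$, the evaluations at a node $u$ of depth $d'$ extending $v$ together contribute $|\partial_{U_v}g_{d'}(u,\cdot)|_u^2$. From (14),
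$$\partial_{U_v}g_{d'}(u,z)=-\ell_{d'+1}\cdots\ell_{D-1}\sum_{j=1}^J\frac{\theta+h_j\xi_{u,j}}{w_j}\,\rho_{d',j}\,\phi'\Big(\frac{z-c_u}{w_j}\Big).$$
Apply Lemma C.2 to each summand, and use the triangle inequality and $\sum_jh_j/w_j\le1$. The squared norm is then at most $C$ times the number of evaluations made so far at $u$. Hence $\sum_l\lambda_l^2\le Ct$ on every run.

The exponential supermartingale now shows that $\sum_l\lambda_l\epsilon_l$ is sub-Gaussian with variance proxy $Ct$. This holds conditionally on the parameters and on the history before the first call concerning $v$. Also, $(\log\psi)'(U_v)$ has all moments and is independent of $\{T_v\ge1\}$. So (18) applies to $F=|\Psi|/\sqrt t$.

Use (18) with index $i-1$, insert it into (19), and sum over $t\le t_{i-1}$. This gives
$$\mathbf EQ_{v,i}\le Cw_i\sqrt{t_{i-1}}\,\big(w_{i-1}^{-\kappa}+C\big)\,\mathbf ET_v ,$$
and (13) completes the proof. ∎

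### C.4 The posterior variance

Let $\mathcal F$ be generated by the complete run, the algorithm's randomness, and all the $U_v$. Given $\mathcal F$, the vector $(\theta,\xi)$ has a smooth, compactly supported density $\Pi$. It is proportional to the prior density times the factors (16).

Let $\mathbf e$ be any $\mathcal F$-measurable direction whose $\theta$-component is $1$. Write $e_{v,j}$ for its other components and $\partial$ for differentiation along it. Once we condition on $\mathcal F$, the direction is fixed, and integration by parts gives
$$1=-\int\big(\theta-\mathbf E[\theta\mid\mathcal F]\big)\,\partial\Pi,\qquad\int(\partial\log\Pi)^2\,\Pi=-\int(\partial^2\log\Pi)\,\Pi .$$
By Cauchy–Schwarz, $\operatorname{Var}(\theta\mid\mathcal F)\ge1/\mathbf E[\mathcal I\mid\mathcal F]$, where $\mathcal I=-\partial^2\log\Pi$. Jensen's inequality then gives
$$\mathbf E\operatorname{Var}(\theta\mid\mathcal F)\ge\frac1{\mathbf E\mathcal I}.\tag{20}$$
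Given the $U_v$, the links are affine in $(\theta,\xi)$. With $f_v=\partial g_d(v,\cdot)$, we therefore have
$$\mathcal I=\tau^{-2}\chi(\theta/\tau)+\sum_{v,j}e_{v,j}^2\,\chi(\xi_{v,j})+\sum_v|f_v|_v^2 .\tag{21}$$

**Choice of direction.** At each node, we cancel the effect of $\theta$ on those bumps that the algorithm has had time to measure. For $v$ of depth $d$, let $i=i(v)$ be the number of indices $j\in\{0,\dots,J\}$ with $t_j\le T_v$. If $i=0$ or $\rho_d\equiv0$, set all $e_{v,j}=0$. Otherwise, set
$$e_{v,0}=-\frac{\rho_{d,i}}{2\rho_{d,1}h_0},\qquad e_{v,j}=-\frac1{h_j}\quad(1\le j<i),\qquad e_{v,j}=0\quad(j\ge i).$$
Then $|e_{v,j}|\le h_j^{-1}\mathbf 1\{T_v\ge t_j\}$ for all $j$, and
$$f_v=\rho_{d,i}\big(\phi_{v,i}-\tfrac12\big)+\sum_{i<j\le J}\rho_{d,j}\phi_{v,j},\tag{22}$$
where the first term is absent if $i=0$ or $i=J+1$.

**The prior terms.** The first term of (21) has expectation $Cn^{2/3}$. For the second, apply (18) to $F=\chi(\xi_{v,j})$, followed by Markov's inequality and (13):
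$$\mathbf E\big[e_{v,j}^2\chi(\xi_{v,j})\big]\le C\,\frac{w_j^{-\kappa}}{h_j^2t_j}\,\mathbf ET_v=Cw_j^\kappa\,\mathbf ET_v .$$
By (17), these expectations sum to at most $C\alpha n$.

**The likelihood term.** If $i(v)<j\le J$, then $T_v<t_{j-1}$. Every evaluation at $v$ at which $\phi_{v,j}$ is nonzero is therefore counted in $Q_{v,j}$. Since $|\phi_{v,i}-\frac12|\le\frac12$, Lemma C.2 applied to the terms of (22) gives
$$|f_v|_v\le\sqrt{\frac{2n_v}{1-\eta}}\,\Big(\frac12+C\alpha\Big)+C\sum_{j=1}^J\sqrt{Q_{v,j}} .$$
By Cauchy–Schwarz and Lemma C.3,
$$\mathbf E\Big(\sum_{j=1}^J\sqrt{Q_{v,j}}\Big)^2\le\sum_{j=1}^J2^j\,\mathbf EQ_{v,j}\le C\alpha\,\mathbf ET_v .$$
Now apply Minkowski's inequality jointly over the nodes and the probability space, use (17), and add the prior terms. We obtain
$$\mathbf E\mathcal I\le n\Big(\frac1{2(1-\eta)}+C\sqrt\alpha+Cn^{-1/3}\Big).\tag{23}$$

### C.5 Conclusion

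The output $R$ is $\mathcal F$-measurable, and the worst-case error is at least the error under the prior. By Lemma C.1 and (20),
$$\sup_{\mathcal P_s}\|R-\gamma_0\|_2\ \ge\ \frac{S_0}{\sqrt{\mathbf E\mathcal I}}-\frac C{\sqrt n}.$$
For fixed $w$, Lemma A.3 gives
$$S_0=\sum_{d<D}(1-\eta)^d\Lambda_d\sum_{i=1}^J\rho_d(w_{i+2})\ \ge\ (1-\eta)^D\frac{H(n)}{\log\beta}-O(1).$$
The bound (23) holds uniformly over algorithms, and $H(n)\to\infty$. Therefore
$$\liminf_{n\to\infty}\frac{\sqrt n\,\operatorname{err}_n(\mathcal P_s)}{H(n)}\ \ge\ \frac{(1-\eta)^D}{\log(s+4\kappa)}\Big(\frac1{2(1-\eta)}+C\sqrt\alpha\Big)^{-1/2}.$$
Let $w\to0$, so that $\alpha\to0$, and then let $\eta,\kappa\to0$. The right side tends to $\sqrt2/\log s$. ∎
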